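# The Price of Linear Feedback in Minimum-Fuel Covariance Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete linear time-varying system with Gaussian noise and a Gaussian initial state, when the state covariance is bounded from above and the cost is the expected fuel, that is, the sum of the expected input norms. Linear feedback is not optimal for this cost, and we determine how much it can lose. For zero-mean problems and $0<\varepsilon\le1/2$, every causal law can be replaced by a linear state feedback whose state covariances are at most $1+\varepsilon$ times as large and whose fuel is at most $\sqrt{2/\pi}\,r+O(\sqrt{\log(2+r)})$ times as large, at every step. Here $r$ is the radius of the ball of standard Gaussian measure $1-\varepsilon$ in the state space. This factor does not depend on the horizon, the system matrices or the norm, and it is optimal up to the error term. For a scalar state and a 20% allowance on the standard deviation, the optimal factor is found exactly and equals $1.2210\ldots$. We also find the order of the optimal factor as a joint function of the state dimension, the number of inputs, the horizon and $\varepsilon$.

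## I. Introduction

This paper is concerned with the amount of fuel that nonlinear feedback can save in finite-horizon covariance control.

Covariance control began as a steady-state assignment problem [2]. The finite-horizon problem was solved in continuous time in [3]. In discrete time it was treated in [4], with an upper bound on the final covariance, and by Goldshtein and Tsiotras [1], with a prescribed final Gaussian distribution. A footnote in [1] raises the possibility that a nonlinear law performs better than the linear one. For a quadratic cost it does not, because the cost and the covariances depend only on second moments. The LQG equivalence in [1] and the existence, uniqueness and reachability results of [5], [6] develop this case.

In spacecraft guidance, however, the resource is propellant, which is proportional to the norm of the input and not to its square. Minimum-fuel covariance control is usually carried out over linear laws [7], as it already was in early work on midcourse guidance [9]. The unrestricted problem has solutions of a different kind, which coast inside a dead zone and fire at its boundary [10], [11]. Such laws have been found for particular low-dimensional problems. Other work compares different classes of affine laws [8], bounds the loss of linear decision rules numerically for a given instance [12], or bounds the loss in two-stage robust problems [13]. These results do not give a bound on the fuel lost by linear covariance control that is valid for all systems.

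### Main Contribution

We allow the linear law a factor $1+\varepsilon$ in covariance, and call the worst-case ratio of its fuel to that of the best causal law the *price of linear feedback*. For zero-mean problems with $n$ states, $m$ inputs and $N+1$ steps, we prove the following.

1. For $\varepsilon\le1/2$, the price over all horizons and input norms is $\sqrt{2/\pi}\,r+O(\sqrt{\log(2+r)})$, where $r$ is the radius of the $(1-\varepsilon)$-confidence ball of a standard Gaussian vector in $\mathbb R^n$.
2. For $n=1$ and every $\varepsilon\ge0.44$, it is exactly $4/\sqrt\pi$ times the maximum of Dawson's integral, that is, $1.2210\ldots$.
3. For given $n,m,N$ and $\varepsilon\le1/2$, it is, up to universal constant factors,
$$\min\big\{\sqrt n,\ \log(m+1)+\sqrt{\log(N+2)}\big\}+\sqrt{\log(1/\varepsilon)} .$$

The last term shows that the covariance allowance cannot be removed. The upper bounds hold at all steps simultaneously and need no controllability or invertibility assumption. They extend to noisy measurements, and if only some outputs are constrained at the final time, $n$ can be replaced by their number. Covariances are bounded from above, as in [4]. We do not claim that the linear law reproduces a prescribed final distribution.

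The second-moment argument does not apply here, since regressing an input on the noise can increase its expected norm by an arbitrarily large factor. We use martingale duality instead, in the tradition of [14]. A lower bound on the fuel of nonlinear laws requires a bounded costate, whereas the costate of the optimal linear law is Gaussian. The main step is to construct a bounded process that has the same conditional drift as the Gaussian one and is strongly correlated with it.

The Euclidean norm is $|\cdot|$, the fuel norm on $\mathbb R^m$ is $\|\cdot\|$, and its dual is $\|\cdot\|_*$. The symbol $\preceq$ is the semidefinite order. The letters $c,C$ denote positive universal constants, and $c_0=\sqrt{2/\pi}$. For $g\sim\mathcal N(0,I_n)$ we put $\chi_n=\mathbb E|g|$ and define $r_n(\varepsilon)$ by $\mathbb P(|g|>r_n(\varepsilon))=\varepsilon$.

Section II states the problem. Section III proves the upper bounds, and Section IV shows that they are sharp. Section V gives numerical values.

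## II. Problem Statement

### A. Problem Formulation

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $x_0\sim\mathcal N(\mu_0,\Sigma_0)$. The $w_k$ are standard Gaussian vectors, and the controller may use a random seed $\zeta$. The variables $\zeta,x_0,w_0,\dots,w_N$ are independent.

A law is *admissible* if each $u_k$ is an integrable function of $\zeta,x_0,w_0,\dots,w_{k-1}$ and the states have finite second moments. It is *linear* if these functions are affine and $\zeta$ is Gaussian. Its fuel is
$$\sum_{k=0}^N\mathbb E\|u_k\| .$$
The norm is arbitrary. The Euclidean norm describes a gimballed engine, and the $\ell_1$ norm describes fixed thrusters.

For $\mu_0=0$ and $\Sigma_F\succeq0$, let $J(\Sigma_F)$ be the infimum of the fuel over admissible laws with
$$\mathbb Ex_{N+1}=0,\qquad \operatorname{Cov}(x_{N+1})\preceq\Sigma_F,$$
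and let $J_L(\Sigma_F)$ be the same infimum over linear laws. The price $\Pi(n,m,N,\varepsilon)$ is the least number such that
$$J_L\big((1+\varepsilon)\Sigma_F\big)\le\Pi(n,m,N,\varepsilon)\,J(\Sigma_F)$$
for all systems of these dimensions, all norms, and all $\Sigma_0,\Sigma_F$. It is nondecreasing in $n,m,N$, since unused states, inputs and steps can be added. Its supremum over $m$ and $N$ is denoted by $\Pi(n,\varepsilon)$.

### B. System Dynamics

Write $x_0=\mu_0+\Sigma_0^{1/2}\xi_0$ with $\xi_0$ standard Gaussian. Put $\xi_{k+1}=w_k$, $W_k=(\xi_0,\dots,\xi_k)$ and $\mathcal F_k=\sigma(\zeta,W_k)$. For $j>k$, the input $u_k$ enters $x_j$ through
$$B_{j,k}=A_{j-1}\cdots A_{k+1}B_k .$$
After the means are removed, a law $u_k=\Gamma_kW_k$ produces states $x_k=X_kW_k$, where $X_k$ is affine in $\Gamma=(\Gamma_0,\dots,\Gamma_N)$. Thus $X_kX_k^\top$ is matrix convex in $\Gamma$, and the fuel is convex in $\Gamma$.

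Such a law can be replaced by state feedback through the usual regression argument (compare [6]). Let $\Sigma_k=X_kX_k^\top$ and $L_k=\mathbb E[u_kx_k^\top]\Sigma_k^{+}$. The residual $u_k-L_kx_k$ is independent of $x_k$ and $w_k$, so
$$\Sigma_{k+1}\succeq(A_k+B_kL_k)\Sigma_k(A_k+B_kL_k)^\top+G_kG_k^\top,\qquad \operatorname{Cov}(u_k)\succeq L_k\Sigma_kL_k^\top .$$
By induction, the state feedback with gains $L_k$ has state and input covariances no larger than those of $\Gamma$.

### C. Gaussian Estimates

We use the following standard facts; see [15] for concentration and isoperimetry.

**(G1)** If $\varphi$ is convex and $V$ is centered Gaussian, then $\mathbb E\varphi(V)$ is nondecreasing in $\operatorname{Cov}(V)$.

**(G2)** If $h$ is 1-Lipschitz and $g$ is standard Gaussian, then $\mathbb Ee^{s(h(g)-\mathbb Eh(g))}\le e^{s^2/2}$ for all $s$, and $\operatorname{Var}h(g)\le1$.

**(G3)** A centered Gaussian vector satisfies $\mathbb E\|V\|^2\le3(\mathbb E\|V\|)^2$. Indeed, (G2) gives $\operatorname{Var}\|V\|\le\sup_{\|z\|_*\le1}\operatorname{Var}(z^\top V)\le\frac\pi2(\mathbb E\|V\|)^2$.

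**(G4)** For $g\sim\mathcal N(0,I_n)$, $\delta\le1/2$ and $s\ge0$, isoperimetry gives $\mathbb P(|g|>r_n(\delta)+s)\le\delta e^{-s^2/2}$. Hence $r_n(\delta/K)\le r_n(\delta)+\sqrt{2\log K}$ for $K\ge1$.

For $\varepsilon\le1/2$, (G2) and the tail of a single coordinate also give
$$\max\big\{\sqrt n,\sqrt{\log(1/\varepsilon)}\big\}-2\le r_n(\varepsilon)\le\sqrt n+\sqrt{2\log(1/\varepsilon)} .\tag{2}$$

The *K-convexity constant* $\kappa\ge1$ of the norm is the least number such that
$$\mathbb E\big\|\,\mathbb E[f(g)g^\top]\,g\,\big\|^2\le\kappa^2\,\mathbb E\|f(g)\|^2$$
for standard Gaussian $g$ of any dimension and all square-integrable $f$. For a Euclidean norm $\kappa=1$. Pisier's inequality [16, Ch. 2] states that $\kappa\le C\log(m+1)$ for every norm on $\mathbb R^m$.

## III. Comparison of Linear and Nonlinear Laws

### A. The Optimal Linear Law

Fix weights $\Lambda_1,\dots,\Lambda_{N+1}\succeq0$ and $\lambda_0,\dots,\lambda_N>0$, and consider
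$$\mathfrak L(\Gamma)=\frac12\sum_{j=1}^{N+1}\operatorname{Tr}(\Lambda_jX_jX_j^\top)+\sum_{k=0}^N\lambda_k\,\mathbb E\|\Gamma_kW_k\| .$$
This function is convex and coercive. By Section II-B and (G1), it has a minimizer of the form $u_k^L=L_kx_k^L$. Put
$$\Sigma_k^L=\operatorname{Cov}(x_k^L),\qquad \Phi_k=A_k+B_kL_k,\qquad \Phi_{j,k}=\Phi_{j-1}\cdots\Phi_k,$$
and define
$$R_k=-\frac1{\lambda_k}\sum_{j>k}B_{j,k}^\top\Lambda_j\Phi_{j,k}.\tag{3}$$

**Proposition 1.** *For every $k$ and every $z\in\mathbb R^n$,*
$$\mathbb E[(R_kx_k^L)^\top u_k^L]=\mathbb E\|u_k^L\|,\tag{4}$$
$$\|R_k(\Sigma_k^L)^{1/2}z\|_*\le c_0|z|,\tag{5}$$
$$\mathbb E\|R_kx_k^L\|_*^2\le H^2,\qquad H:=\min\{\sqrt n,\kappa\}.\tag{6}$$

*Proof.* Let $\ell(M)=\mathbb E\|MW_k\|$, which is a norm on matrices. The gradient of the quadratic part of $\mathfrak L$ with respect to $\Gamma_k$ is $-\lambda_kR_kX_k$. Hence $R_kX_k$ is a subgradient of $\ell$ at $\Gamma_k$. This gives (4), together with
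$$\operatorname{Tr}\big((R_kX_k)^\top M\big)\le\ell(M)\qquad\text{for all }M.$$

Taking $M=yz^\top$, for which $\ell(M)=c_0\|y\||z|$, gives $\|R_kX_kz\|_*\le c_0|z|$. The matrices $X_k$ and $(\Sigma_k^L)^{1/2}$ map their unit balls onto the same ellipsoid. This proves (5), and therefore the bound $n$ in (6).

Taking $M=\mathbb E[f(W_k)W_k^\top]$ gives
$$\mathbb E[(R_kx_k^L)^\top f(W_k)]\le\kappa\,(\mathbb E\|f(W_k)\|^2)^{1/2}.$$
The bound $\kappa^2$ follows by duality. ∎

### B. Bounded Surrogates

Let $\mathcal G_k\supseteq\mathcal F_k$ be a filtration, possibly on an enlarged probability space. A centered, square-integrable, $\mathcal G_k$-adapted process $\hat x_0,\dots,\hat x_{N+1}$ is a *$(\rho,v,\alpha)$-surrogate* of $x^L$ if, for every $k$:

- **(S1)** $\mathbb E[\hat x_{k+1}\mid\mathcal G_k]=\Phi_k\hat x_k$;
- **(S2)** $\|R_k\hat x_k\|_*\le\rho$ almost surely;
- **(S3)** $\operatorname{Cov}(\hat x_k)\preceq v\Sigma_k^L$;
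- **(S4)** $\Theta_k=\mathbb E[\hat x_k(x_k^L)^\top]$ is symmetric, and $(1-\alpha)\Sigma_k^L\preceq\Theta_k\preceq\Sigma_k^L$.

**Proposition 2.** *Suppose that $x^L$ has a $(\rho,v,\alpha)$-surrogate for every choice of the weights, and that $\beta=2\alpha H<1$. Then, for every admissible law $(x,u)$, there is a linear state feedback $u_k'=L_k'x_k'$, with $x_0'=x_0-\mu_0$, such that*
$$\operatorname{Cov}(x_{k+1}')\preceq\frac v{1-\beta}\operatorname{Cov}(x_{k+1}),\qquad \mathbb E\|u_k'\|\le\frac\rho{1-\beta}\,\mathbb E\|u_k\|,\qquad k=0,\dots,N.$$

*Proof.* First fix the weights. Let $\tilde x_j,\tilde u_k$ be the centered states and inputs of the given law, and put
$$S=\sum_j\operatorname{Tr}(\Lambda_j\operatorname{Cov}x_j),\qquad U=\sum_k\lambda_k\mathbb E\|u_k\| .$$
Define $S_L,U_L$ in the same way for $(x^L,u^L)$.

We have $\tilde x_j-x_j^L=\sum_{k<j}B_{j,k}(\tilde u_k-u_k^L)$. Each summand is $\mathcal G_k$-measurable, and it is square integrable because $B_ku_k=x_{k+1}-A_kx_k-G_kw_k$. By (S1), $\mathbb E[\hat x_j\mid\mathcal G_k]=\Phi_{j,k}\hat x_k$. Multiplying by $\hat x_j^\top\Lambda_j$, taking expectations, summing over $j$ and using (3) gives
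$$\sum_j\mathbb E[\hat x_j^\top\Lambda_jx_j^L]+\sum_k\lambda_k\mathbb E[(R_k\hat x_k)^\top u_k^L]=\sum_j\mathbb E[\hat x_j^\top\Lambda_j\tilde x_j]+\sum_k\lambda_k\mathbb E[(R_k\hat x_k)^\top u_k].\tag{7}$$
In the last sum $\tilde u_k$ has been replaced by $u_k$, which is allowed because $\hat x_k$ is centered.

By (S2), (S3) and Cauchy–Schwarz, the right side of (7) is at most
$$\sqrt{vS_LS}+\rho U\le\tfrac12S_L+\tfrac12vS+\rho U .$$

By (S4), the first sum on the left is at least $(1-\alpha)S_L$. For the second sum, let $Z\sim\mathcal N(0,\Sigma_k^L-\Theta_k)$, whose covariance is at most $\alpha\Sigma_k^L$. Then (4), (6), (G1) and (G3) give
$$\mathbb E[(R_k\hat x_k)^\top u_k^L]=\mathbb E\|u_k^L\|-\mathbb E[(R_kZ)^\top L_kZ]\ge(1-\sqrt3\,\alpha H)\,\mathbb E\|u_k^L\| .$$
Since $H\ge1$, we conclude that
$$\min_\Gamma\mathfrak L(\Gamma)=\tfrac12S_L+U_L\le\frac{\frac12vS+\rho U}{1-\beta}.\tag{8}$$

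Now let $\mathcal A$ be the set of tuples $(S_1,\dots,S_{N+1},a_0,\dots,a_N)$ for which some $\Gamma$ satisfies $X_jX_j^\top\preceq S_j$ and $\mathbb E\|\Gamma_kW_k\|\le a_k$ for all $j,k$. This set is convex. It is closed because bounds on the $a_k$ bound $\Gamma$.

Suppose that the tuple of right-hand sides in the proposition lies outside $\mathcal A$. Then some functional $\frac12\sum\operatorname{Tr}(\Lambda_jS_j)+\sum\lambda_ka_k$ has a value at this tuple strictly below its infimum on $\mathcal A$. Since $\mathcal A$ is closed upwards, $\Lambda_j\succeq0$ and $\lambda_k\ge0$. Since $a_k\ge0$ on $\mathcal A$, the strict inequality survives a small increase of every $\lambda_k$. This contradicts (8).

The required $\Gamma$ therefore exists, and Section II-B converts it to state feedback. ∎

### C. Construction of Surrogates

The first construction discards each noise sample that would move the surrogate too far. The test is symmetric in the sample, so the drift is unchanged.

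**Proposition 3.** *Let $0<\delta\le1/3$ and $R\ge0$. For $j=0,\dots,N+1$, let $h_j$ be a seminorm in the variables $(z_0,\dots,z_j)$ such that*
$$h_j(z_0,\dots,z_{j-1},0)\le h_{j-1}(z_0,\dots,z_{j-1})\quad(j\ge1),\qquad \mathbb E\big(h_j(W_j)-R\big)_+\le\tfrac32\delta .$$
*Then there are $\mathcal F_j$-measurable vectors $\hat W_j=(\hat\xi_0,\dots,\hat\xi_j)$ with $h_j(\hat W_j)\le R+1$ such that $\hat x_j=X_j\hat W_j$ is centered and satisfies (S1), (S3) and (S4) with $v=1$ and $\alpha=6\delta\log(1/\delta)$.*

*Proof.* Set $\hat\xi_j=\xi_j$ if $h_j(\hat W_{j-1},\pm\xi_j)\le R+1$ for both signs, and $\hat\xi_j=0$ otherwise. The bound $h_j(\hat W_j)\le R+1$ follows by induction. By symmetry, $\hat\xi_j$ has zero mean given the past. Since $X_{j+1}=[\Phi_jX_j\ \ G_j]$, (S1) holds.

For $i\le j$, put $\Xi^i=(\hat\xi_0,\dots,\hat\xi_{i-1},\xi_i,\dots,\xi_j)$. For $i<j$, condition on all noise blocks other than $\xi_i$. Then $\Xi^{i+1}$ is obtained from $\Xi^i$ by replacing $\xi_i$ with zero on a symmetric set. Since $\varphi(0)\le\frac12(\varphi(z)+\varphi(-z))$ for convex $\varphi$, this replacement does not increase the expectation of a convex function. Hence
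$$\mathbb P\big(h_j(\hat W_{j-1},\xi_j)>R+1\big)\le\mathbb E\big(h_j(\Xi^j)-R\big)_+\le\mathbb E\big(h_j(W_j)-R\big)_+\le\tfrac32\delta .$$
The event $E_j$ that $\xi_j$ is discarded thus has probability at most $3\delta$.

For a unit vector $\theta$ and $t=2\log(1/(3\delta))$,
$$\mathbb E[(\theta^\top\xi_j)^2\mathbf 1_{E_j}]\le3\delta t+\int_t^\infty e^{-s/2}\,ds\le6\delta\log(1/\delta)=\alpha .$$
Blocks with different indices are uncorrelated, because both $\xi_j$ and $\hat\xi_j$ are martingale differences. Therefore
$$\mathbb E[\hat W_jW_j^\top]=\mathbb E[\hat W_j\hat W_j^\top]=I-\Delta_j,\qquad 0\preceq\Delta_j\preceq\alpha I .$$
This gives (S3) and (S4). ∎

The other constructions have $\alpha=0$ and work in coordinates in which the state has unit covariance.

**Proposition 4.** *Suppose that for all $n\times n$ contractions $T_{-1}=0,T_0,\dots,T_N$ there are independent random elements $\omega_0,\dots,\omega_{N+1}$, and functions $z_k,\hat z_k$ of $\omega_0,\dots,\omega_k$, with the following properties (where $z_{-1}=\hat z_{-1}=0$):*

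- *$z_k-T_{k-1}z_{k-1}$ depends only on $\omega_k$ and has law $\mathcal N(0,I-T_{k-1}T_{k-1}^\top)$;*
- *$\mathbb E[\hat z_k\mid\omega_0,\dots,\omega_{k-1}]=T_{k-1}\hat z_{k-1}$;*
- *$|\hat z_k|\le R$, $\operatorname{Cov}(\hat z_k)\preceq vI$ and $\mathbb E[\hat z_kz_k^\top]=I$.*

*Then $x^L$ has a $(c_0R,v,0)$-surrogate.*

*Proof.* Let $Q_k=(\Sigma_k^L)^{1/2}$ and $T_k=Q_{k+1}^+\Phi_kQ_k$. The relation $Q_{k+1}^2=\Phi_kQ_k^2\Phi_k^\top+G_kG_k^\top$ shows that $T_k$ is a contraction, and that
$$Q_{k+1}T_k=\Phi_kQ_k,\qquad Q_{k+1}(I-T_kT_k^\top)Q_{k+1}=G_kG_k^\top .$$
Thus $Q_{k+1}(z_{k+1}-T_kz_k)$ has the law of $G_kw_k$.

Using fresh randomness, sample $\omega_{k+1}$ from its conditional law given that these two vectors are equal. Sample $\omega_0$ likewise, given $Q_0z_0=x_0^L$. Put $\mathcal G_k=\mathcal F_k\vee\sigma(\omega_0,\dots,\omega_k)$. Then $\omega_{k+1}$ has its original law and is independent of $\mathcal G_k$, and $x_k^L=Q_kz_k$. The process $\hat x_k=Q_k\hat z_k$ satisfies (S1), (S3) and (S4) by hypothesis, and (S2) by (5). ∎

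### D. The Comparison Theorem

Let $D(y)=e^{-y^2}\int_0^ye^{s^2}ds$ be Dawson's integral, so that $D'=1-2yD$. It attains its maximum $1/(2b)$ at $b=0.924138\ldots$. Define
$$\rho_1=\frac{2}{b\sqrt\pi}=1.2210\ldots$$

**Theorem 1.** *Let $(v,\rho)$ be any one of the following pairs.*

*(i) For $0<\varepsilon\le1/2$ and $r=r_n(\varepsilon)$:*
$$v=1+\varepsilon,\qquad \rho=c_0r+C\sqrt{\log(2+r)} .$$

*(ii) For $0<\varepsilon\le1/2$:*
$$v=1+\varepsilon,\qquad \rho=C\big(\kappa+\sqrt{\log((N+2)/\varepsilon)}\big).$$

*(iii) For an integer $q\ge1$ and $R=q\chi_{n+q}/\chi_q^2$:*
$$v=R^2/(n+q),\qquad \rho=c_0R .$$

*(iv) For $n=1$:*
$$v=1.44,\qquad \rho=\rho_1 .$$

*Then, for every system (1) and every admissible law $(x,u)$, there are gains $L_k'$ such that the law $u_k'=\mathbb Eu_k+L_k'(x_k'-\mathbb Ex_k)$, started from $x_0'=x_0$, satisfies at every step*
$$\mathbb Ex_k'=\mathbb Ex_k,\qquad \operatorname{Cov}(x_k')\preceq v\operatorname{Cov}(x_k),\qquad \mathbb E\|u_k'-\mathbb Eu_k\|\le\rho\,\mathbb E\|u_k\| .$$

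For a zero-mean problem the term $\mathbb Eu_k$ can be dropped together with the state means, and $\rho$ bounds the total fuel ratio. In general the total ratio is at most $1+\rho$.

*Proof.* By Proposition 2, it suffices to construct the surrogates.

*(i)* Let $P_j$ be the orthogonal projection onto the row space of $X_j$, and put
$$h_j(z)=|P_jz|=\min\{|z'|:X_jz'=X_jz\}.$$
Since $X_j(z,0)=\Phi_{j-1}X_{j-1}z=X_j(P_{j-1}z,0)$, we have $h_j(z,0)\le h_{j-1}(z)$. The rank of $P_j$ is at most $n$, so (G4) gives
$$\mathbb E\big(h_j(W_j)-r_n(\delta)\big)_+\le\delta\sqrt{\pi/2}\le\tfrac32\delta .$$
Proposition 3 and (5) yield a surrogate with parameters $\big(c_0(r_n(\delta)+1),\,1,\,6\delta\log(1/\delta)\big)$.

Choose $\delta=\varepsilon/(C_1(2+r)^4)$. By (2), $H\le2+r$ and $\log(1/\varepsilon)\le(2+r)^2$. For a large universal $C_1$ it follows that $\beta\le\varepsilon/(2(2+r))$, and hence $(1-\beta)^{-1}\le1+\varepsilon/(2+r)$. Finally, (G4) gives $r_n(\delta)\le r+C\sqrt{\log(2+r)}$.

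*(ii)* Put $h_{N+1}=0$ and
$$h_j(z_0,\dots,z_j)=\max_{j\le k\le N}\|R_kX_k(z_0,\dots,z_j,0,\dots,0)\|_* .$$
These seminorms satisfy the monotonicity condition of Proposition 3. By (5), (6) and (G1), each term of the maximum is 1-Lipschitz and has Gaussian mean at most $\kappa$. By (G2), $\mathbb Eh_j(W_j)\le\kappa+\sqrt{2\log(N+1)}$, and Proposition 3 applies with
$$R=\kappa+\sqrt{2\log(N+1)}+\sqrt{2\log(1/\delta)} .$$
Condition (S2) holds with bound $R+1$. For $\delta=(\varepsilon/(20\kappa))^2$ we have $\alpha\le5\sqrt\delta$, so $\beta\le\varepsilon/2$ and $(1-\beta)^{-1}\le1+\varepsilon$.

*(iii)* Let $\nu$ be the law of the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+q}$. We update a pair $(y,z)$ with $y\sim\nu$.

For a contraction $T$ that multiplies coordinate $i$ by $a\in[0,1]$ and fixes the others, draw a fresh $g\sim\mathcal N(0,I_q)$ and set
$$z_i\leftarrow az_i+\sqrt{1-a^2}\,g_1,\qquad y_i\leftarrow ay_i+\sqrt{1-a^2}\,\sqrt{1-|y|^2}\,\frac{g_1}{|g|}.$$
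The vector $(y,\sqrt{1-|y|^2}\,g/|g|)$ is uniform on the sphere, and the new $y$ consists of the first $n$ coordinates of a fixed rotation of it. So the new $y$ has law $\nu$. Its conditional mean is $Ty$.

Since $\mathbb E\sqrt{1-|y|^2}=\chi_q/\chi_{n+q}$ and $\mathbb E[g_1^2/|g|]=\chi_q/q$, the matrix $M=\mathbb E[yz^\top]$ is updated by
$$M\leftarrow TMT^\top+R^{-1}(I-TT^\top).\tag{9}$$

An orthogonal $T$ is applied directly to both $y$ and $z$. By the singular value decomposition, every contraction is a product of these two kinds of step, and all the stated properties are preserved under composition.

Start from $y\sim\nu$ and $z=0$, and apply $T_{-1}=0$. By (9), $M=R^{-1}I$ from then on. Since $\operatorname{Cov}(y)=I/(n+q)$, Proposition 4 applies with $\hat z=Ry$.

*(iv)* Let $\mathsf W$ be a Brownian motion, and consider
$$dY=Y\,dt+d\mathsf W+dK,\qquad dZ=-Z\,dt+\sqrt2\,d\mathsf W,\tag{10}$$
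where $K$ reflects $Y$ at $\pm b$. The invariant law $\nu$ of $Y$ has density proportional to $e^{y^2}$ on $[-b,b]$. That of $Z$ is $\mathcal N(0,1)$. Since $\frac12D''+yD'=-D$ and $D'(\pm b)=0$, Itô's formula gives
$$dD(Y)=-D(Y)\,dt+D'(Y)\,d\mathsf W .$$

Let $I(y)=\int_0^ye^{s^2}ds$, so that $e^{b^2}=2bI(b)$. Two integrations by parts give
$$\int_0^b2yI(y)\,dy=b^2I(b)-\tfrac12be^{b^2}+\tfrac12I(b)=\tfrac12I(b).$$
Hence $\int D'\,d\nu=1/2$. Put $\hat Z=2\sqrt2\,D(Y)$. If $Y_0\sim\nu$, then $M=\mathbb E[\hat ZZ]$ satisfies $\dot M=-2M+2$.

Start from the two invariant marginals and take a weak limit point as $t\to\infty$. This gives a coupling of $\nu$ and $\mathcal N(0,1)$ with $M=1$.

At a step with $T=0$, including the initial one, draw $(Y,Z)$ afresh from this coupling. At a step with $T\ne0$, multiply $(Y,Z)$ by the sign of $T$ and run (10) for time $\log(1/|T|)$ with a fresh Brownian motion. The marginals and the value $M=1$ are preserved, and the conditional mean of $\hat Z$ is multiplied by $T$. Moreover $|\hat Z|\le\sqrt2/b$, and
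$$\mathbb E\hat Z^2=\frac8{I(b)}\int_0^bD(y)^2e^{y^2}dy<1.44,$$
since termwise integration of the power series gives $0.2286\ldots$ for the integral and $I(b)=1.2709\ldots$. Proposition 4 applies, and $c_0\sqrt2/b=\rho_1$. ∎

**Corollary 1.** *Suppose that the controller observes only linear measurements with independent white Gaussian noise, and that only the final covariance of $n_p$ linear outputs is constrained. Then the conclusions of Theorem 1 for the fuel and for the final mean and covariance of these outputs hold with $n$ replaced by $n_p$, for a linear feedback of the Kalman estimate.*

*Proof.* Let the outputs be $Mx_{N+1}$, and let $p_k$ be the Kalman estimate at step $k$ of $MA_N\cdots A_kx_k$. Under any causal law, $p_{k+1}-p_k-MB_{N+1,k}u_k$ is a fixed linear function of the next innovation. The innovations are independent, Gaussian and unaffected by the control [19].

So $p_k$ obeys a system of the form (1) in dimension $n_p$. The part of the first measurement that is independent of $p_0$ is included in the seed. Also, $\operatorname{Cov}(Mx_{N+1})$ equals $\operatorname{Cov}(p_{N+1})$ plus a fixed positive semidefinite matrix. Apply Theorem 1 to $p_k$, noting that $v\ge1$. ∎

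## IV. The Price of Linear Feedback

Three families of systems show that Theorem 1 is sharp.

**Proposition 5.** *For every $\varepsilon>0$,*
$$\Pi(n,\varepsilon)\ge c_0n/\chi_n\ge c_0\sqrt n,\qquad \Pi(n,1,5^n-1,\varepsilon)\ge\tfrac12c_0\sqrt n .$$
*If $n\varepsilon\le1/2$, then $\Pi(n,\varepsilon)\ge c_0\big(r_n(n\varepsilon)-\frac32\big)$. For $n=1$, this last bound already holds for $\Pi(1,1,0,\varepsilon)$.*

*Proof.* Let $\theta_0,\dots,\theta_N$ be an $\eta$-net of the unit sphere, and consider
$$x_{k+1}=x_k+\theta_ku_k,\qquad x_0\sim\mathcal N(0,I_n),\qquad u_k\in\mathbb R .$$
The convex hull of the net contains the ball of radius $1-\eta$. A nonlinear law can therefore produce any displacement $d(x_0)$ with fuel at most $\mathbb E|d(x_0)|/(1-\eta)$.

For a linear law, $\mathbb E|u_k|\ge c_0|\mathbb E[u_kx_0]|$. If its final covariance is at most $s^2I$, then
$$ns\ge\mathbb E[x_{N+1}^\top x_0]=n+\sum_k\theta_k^\top\mathbb E[u_kx_0].$$
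Hence
$$J_L(s^2I)\ge c_0n(1-s).\tag{11}$$

Take $\Sigma_F=0$ and $d(x_0)=-x_0$. Letting $\eta\to0$ gives the first bound. A $\frac12$-net with at most $5^n$ points gives the second.

For the third, put $R=r_n(n\varepsilon)-1$. We may assume $R>1/2$. Let the nonlinear law project $x_0$ onto the ball of radius $R$. Its final covariance is $\Sigma_F=(1-\gamma)I$, where
$$\gamma=\frac1n\,\mathbb E(|x_0|^2-R^2)_+\ge\frac{2R}n\,\mathbb P(|x_0|>R+1)=2R\varepsilon .$$
Its expected displacement is $\mathbb E(|x_0|-R)_+\le n\gamma/(2R)$. By (11) and the inequality $1-s\ge(1-s^2)/2$,
$$J_L((1+\varepsilon)\Sigma_F)\ge c_0n(\gamma-\varepsilon)/2 .$$
As $\eta\to0$, the resulting bound on the ratio tends to $c_0R(1-\varepsilon/\gamma)\ge c_0(R-\frac12)$. For $n=1$, the single direction $\theta_0=1$ suffices. ∎

This example also bears on the question raised in [1]. Let all the directions be available in one step, with the $\ell_1$ norm as fuel, and take $d(x_0)=(s-1)x_0$ with $0<s<1$. The nonlinear law keeps the state exactly Gaussian. As $\eta\to0$, it uses less fuel than any linear law with the same final distribution by a factor of at least $c_0n/\chi_n$.

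**Proposition 6.** *For every $\varepsilon>0$, $\Pi(1,\varepsilon)\ge\rho_1$.*

*Proof.* Let $0<h\le0.1$ and $\sigma^2=(e^{2h}-1)/2$. Consider the unstable system
$$x_{k+1}=e^hx_k+u_k+\sigma w_k,\qquad x_0=0,\qquad \Sigma_F=2 .$$

For a linear law, let $s_k$ be the standard deviation of $x_k$. The standard deviation of $u_k$ is at least $e^hs_k-\sqrt{s_{k+1}^2-\sigma^2}$. By Cauchy–Schwarz, for $s\ge\sigma$,
$$e^hs-\sqrt{s^2-\sigma^2}\ge\sigma\sqrt{e^{2h}-1}\ge\sqrt2\,h .$$
Summing over $k$ and regrouping the terms gives
$$J_L(2(1+\varepsilon))\ge c_0\big(\sqrt2\,Nh-\sqrt{2(1+\varepsilon)}\big).\tag{12}$$

The nonlinear law imitates a reflecting barrier, the usual form of solution in singular control [20]. Let $Y$ solve (10) with $Y_0=0$. After observing $w_k$, the controller samples the Brownian increments on $[kh,(k+1)h]$ conditionally on
$$\int_{kh}^{(k+1)h}e^{(k+1)h-t}\,d\mathsf W_t=\sigma w_k .$$
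Put $\delta_k=\int_{kh}^{(k+1)h}e^{(k+1)h-t}dK_t$, and apply $u_0=0$ and $u_k=e^h\delta_{k-1}$. By induction,
$$x_{k+1}=Y_{(k+1)h}-\delta_k=e^hY_{kh}+\sigma w_k .$$
The final state is centered, and its variance is at most $e^{2h}b^2+\sigma^2\le2$.

The function $V(y)=2b\int_0^yD\ge0$ satisfies $\frac12V''+yV'=b$ and $V'(\pm b)=\pm1$. By Itô's formula, the expected total variation of $K$ on $[0,t]$ is $bt-\mathbb EV(Y_t)\le bt$. Hence $J(2)\le e^{2h}bNh$.

Compare this with (12), and let $N\to\infty$ and then $h\to0$. The bound on the ratio tends to $c_0\sqrt2/b=\rho_1$. ∎

**Proposition 7.** *For every $d\ge1$ there is $m\le e^{C\sqrt d}$ such that $\Pi(d,m,0,\varepsilon)\ge c_0\sqrt d/6$ for all $\varepsilon>0$.*

*Proof.* The construction is given in the Appendix. ∎

**Theorem 2.** *The price of linear feedback satisfies the following.*

*(a) For all $n\ge1$ and $0<\varepsilon\le1/2$, with $r=r_n(\varepsilon)$,*
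$$\Big|\Pi(n,\varepsilon)-\sqrt{2/\pi}\;r\Big|\le C\sqrt{\log(2+r)} .$$

*(b) For every $\varepsilon\ge0.44$, $\ \Pi(1,\varepsilon)=\rho_1$.*

*(c) For all $n,m\ge1$, $N\ge0$ and $0<\varepsilon\le1/2$, the price $\Pi(n,m,N,\varepsilon)$ lies between $c$ and $C$ times*
$$\min\big\{\sqrt n,\ \log(m+1)+\sqrt{\log(N+2)}\big\}+\sqrt{\log(1/\varepsilon)} .$$

*Proof.* *(a)* The upper bound is Theorem 1(i). If $n\varepsilon\le1/2$, use Proposition 5 and the estimate $r_n(n\varepsilon)\ge r-\sqrt{2\log n}$ from (G4). Otherwise (2) gives $r\le\sqrt n+\sqrt{2\log(2n)}$, and we use $\Pi(n,\varepsilon)\ge c_0\sqrt n$. In both cases $n\le(2+r)^2$, so the error has the stated size.

*(b)* Combine Theorem 1(iv) and Proposition 6.

*(c)* The upper bound follows from Theorem 1(i) and (ii), from (2), and from Pisier's inequality. For the lower bound, monotonicity and Propositions 5 and 7 show that the price is at least $c$ times each of
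$$1,\qquad \sqrt{\min\{n,\lfloor\log_5(N+1)\rfloor\}},\qquad \sqrt{\min\{n,\lfloor c\log^2m\rfloor\}},\qquad r_1(\varepsilon)-\tfrac32 .$$
The first of these comes from steering a scalar state to zero in one step. By (2), the largest of the four is at least a universal multiple of the stated expression. ∎

## V. Numerical Example

Take $\varepsilon=0.44$, which lets the linear law increase each standard deviation by 20%. The table evaluates Theorem 2(b), the lower bound $c_0n/\chi_n$ of Proposition 5, and the upper bound of Theorem 1(iii). It uses $\chi_j=\sqrt2\,\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$, where $\Gamma$ is here Euler's gamma function.

| $n$ | Lower bound on $\Pi(n,0.44)$ | Upper bound | $q$ | Covariance factor, at most |
|---|---|---|---|---|
| 1 | $1.2210\ldots$ | $1.2210\ldots$ | n/a | 1.44 |
| 2 | 1.27 | 1.91 | 2 | 1.44 |
| 3 | 1.50 | 2.21 | 3 | 1.28 |
| 6 | 2.03 | 2.75 | 3 | 1.32 |

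By Corollary 1, the first row covers linear Gaussian midcourse guidance with one constrained miss component, whatever the dynamics, the measurements and the number of corrections. With this allowance, a nonlinear law saves at most the fraction $1-1/\rho_1$, about 18.1%, of the correction fuel. The last row covers a spacecraft whose position and velocity covariance is constrained at every step.

## VI. Conclusions

We have determined the worst-case fuel penalty of linear feedback in covariance control of linear Gaussian systems. With a covariance allowance $1+\varepsilon$, where $\varepsilon\le1/2$, the penalty over all horizons is asymptotic to $\sqrt{2/\pi}$ times the Gaussian confidence radius as that radius grows. For a fixed horizon it is also bounded by a quantity logarithmic in the number of inputs, the number of steps and $1/\varepsilon$. For a scalar state and $\varepsilon\ge0.44$ it equals $\rho_1$, and the worst case is the stabilization of an unstable plant.

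The exact price remains open for $n\ge2$, and for $n=1$ with smaller $\varepsilon$. Hard input bounds and nonlinear dynamics are not covered by the present results.

## Appendix: Proof of Proposition 7

We adapt Bourgain's example for Pisier's inequality [17], [18], using a random projection in place of his random selection of Fourier coefficients.

For a unit vector $x\in\mathbb R^d$ and $y\in\{\pm1\}^d$, expand
$$\operatorname{Im}\prod_{j=1}^d(1+ix_jy_j)=x^\top y+a(x)^\top e(y).$$
The coordinates of $a(x)$ and $e(y)$ are indexed by the subsets $S$ with $|S|\ge2$:
$$a_S(x)=\operatorname{Im}(i^{|S|})\,d^{|S|/4}\prod_{j\in S}x_j,\qquad e_S(y)=d^{-|S|/4}\prod_{j\in S}y_j .$$
The product has modulus at most $\exp(1/2)$. Moreover,
$$|a(x)|^2\le\prod_j(1+\sqrt d\,x_j^2)\le\exp\sqrt d,\qquad |e(y)|^2\le(1+d^{-1/2})^d\le\exp\sqrt d .$$

Let $g_1,\dots,g_s$ be independent standard Gaussian vectors. By Bernstein's inequality for sub-exponential variables, for fixed $x$ and $y$,
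$$\mathbb P\Big(\Big|\frac1s\sum_l(g_l^\top a(x))(g_l^\top e(y))-a(x)^\top e(y)\Big|>1\Big)\le2\exp\big(-cs\exp(-2\sqrt d)\big).$$
Take $s=\lceil Cd\exp(2\sqrt d)\rceil$. By a union bound, we can fix the $g_l$ so that the error is at most one for all $y$ and all $x$ in a $\frac12$-net of the sphere with at most $5^d$ points.

Let the input space be the span of the functions $y\mapsto y_j$ and $y\mapsto g_l^\top e(y)$ on $\{\pm1\}^d$, with the supremum norm. Its dimension is $m\le d+s\le\exp(C\sqrt d)$. Define the input matrix by
$$(Bu)_j=2^{-d}\sum_yy_j\,u(y).$$
It annihilates the functions $g_l^\top e(y)$.

For $x$ in the net, the function
$$u(y)=x^\top y+\frac1s\sum_l(g_l^\top a(x))(g_l^\top e(y))$$
satisfies $Bu=x$ and $\|u\|\le3$. The convex hull of the net contains the ball of radius $1/2$, so every $x\in\mathbb R^d$ has a preimage of norm at most $6|x|$. For the system $x_1=x_0+Bu_0$ with $x_0\sim\mathcal N(0,I_d)$, this gives $J(0)\le6\sqrt d$.

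Now take a linear law with $x_1=0$, and write $\mathbb E[u_0\mid x_0]=\mathbb Eu_0+Lx_0$. Then $BL=-I$. Jensen's inequality and symmetry give $\mathbb E\|u_0\|\ge\mathbb E\|Lx_0\|$. Evaluate the function $Lx_0$ at $y=\operatorname{sign}(x_0)$ and use $\mathbb E[x_0\mid y]=c_0y$. This gives
$$\mathbb E\|Lx_0\|\ge-\mathbb E[(Lx_0)(y)]=-c_0\operatorname{Tr}(BL)=c_0d .$$
Hence $J_L(0)\ge(c_0\sqrt d/6)\,J(0)$, with $J_L(0)>0$. ∎
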